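# Sharp Moment Conditions for the Maximum Cross-Spectrum of Independent Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum, over a frequency grid, of the lag-window cross-spectral estimate of two independent stationary causal processes. The kernel is of standard type, the lag window grows polynomially, and the spectra are bounded away from zero. Suppose that the $L^2$ functional dependence measures have tail sums $O(m^{-\alpha})$. We show that $\mathbb E Z^2(\log^+|Z|)^\gamma<\infty$ guarantees the Gumbel limit exactly when $\gamma\ge1+1/(2\alpha)$ if the true spectra normalize the statistic, and exactly when $\gamma\ge 1/2+1/(4\alpha)$ if their estimates do. We also find the critical exponents under geometric decay and under finite memory. Below the polynomial and geometric thresholds we construct two independent white noises for which the Gumbel test of independence rejects with probability tending to one along a subsequence.

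## 1 Introduction

Let
$$Z_{it}=R_i(\ldots,\epsilon_{t-1},\epsilon_t),\qquad i=1,2,$$
be real centered processes with finite variance, driven by iid innovations, and write $X=Z_1$, $Y=Z_2$. Their spectral densities are $f_{11},f_{22}$. For a kernel $K$ and an integer lag window $B=B_T$, put
$$\hat f_{ij}(\lambda)=\frac1{2\pi T}\sum_{t,s=1}^TK\Big(\frac{t-s}B\Big)e^{\imath(t-s)\lambda}Z_{it}Z_{js},\qquad \kappa=\int K^2 .$$
We assume throughout that $X$ and $Y$ are independent, so that $\mathbb E\hat f_{12}=0$. With $\lambda_l=\pi l/B$, we study
$$M_T=\max_{0\le l\le B}\frac{T|\hat f_{12}(\lambda_l)|^2}{\kappa Bf_{11}(\lambda_l)f_{22}(\lambda_l)}-\log B$$
and the statistic $\hat M_T$ obtained by replacing $f_{ii}$ with $\hat f_{ii}$. Thus $\hat M_T$ is the normalized maximum sample coherence.

Dependence is measured as in Wu (2005). Let $Z_{it,\{0\}}$ be $Z_{it}$ with $\epsilon_0$ replaced by an independent copy, and set
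$$\delta^{[i]}_t=\|Z_{it}-Z_{it,\{0\}}\|_2,\qquad \Theta^{[i]}_m=\sum_{t\ge m}\delta_t^{[i]},\qquad \Theta_m=\max_i\Theta_m^{[i]}.$$

Gumbel limits for auto-spectra go back to Woodroofe and Van Ness (1967), and Liu and Wu (2010) proved them for nonlinear processes. Wu and Zaffaroni (2015, Theorem 2) state a multivariate version with $p\ge4$ moments and geometric decay. They remark, without proof, that $p/2$ moments suffice when the components are independent. Their journal version (2018) uses cross-spectra to test independence. Loubaton, Rosuel and Vallet (2021) treat the maximum coherence of many independent Gaussian series. Kreiss, Leucht and Paparoditis (2024) give Gaussian approximations for auto-spectra with more than 16 moments.

The closest result near two moments concerns the periodogram. Lin and Liu (2009), settling a conjecture of Davis and Mikosch (1999), proved its Gumbel limit for linear processes with $\mathbb E\epsilon_0^2\mathbf 1\{|\epsilon_0|>x\}=o(1/\log x)$. For general causal processes they need a moment of order greater than two.

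We determine how far the remark of Wu and Zaffaroni can be taken. Under Assumptions 1–3 below, $\mathbb EZ_{i0}^2\psi(|Z_{i0}|)<\infty$ for $i=1,2$ gives the Gumbel limit for the following weights $\psi(x)$, as $x\to\infty$.

| Dependence | $M_T$ | $\hat M_T$ |
|---|---|---|
| finite memory | $\log x$ | $(\log x)^{1/2}$ |
| $\Theta_m=O(\rho^m)$ | $\log x\,\log\log x$ | $(\log x)^{1/2}\log\log x$ |
| $\Theta_m=O(m^{-\alpha})$ | $(\log x)^{1+1/(2\alpha)}$ | $(\log x)^{1/2+1/(4\alpha)}$ |

In every entry, lowering the exponent of the last factor makes the limit false. In the last two rows the counterexamples produce spurious coherence: the statistic diverges to $+\infty$ along a subsequence.

The two columns differ for a simple reason. Large observations of one series change its own spectral estimate and the variance of $\hat f_{12}$ in the same proportion. Studentization cancels this effect, and only the interaction between large observations of both series remains.

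The $m$-dependent approximation and blocking in our proofs follow Lin and Liu (2009) and Liu and Wu (2010). The smoothing of the maximum follows Chernozhukov, Chetverikov and Kato (2013). Our results concern convergence in distribution only.

## 2 Convergent case

*Assumption 1. $K$ is even, has bounded variation, vanishes outside $[-1,1]$, and satisfies $|K(u)-1|\le C|u|^c$ for some $c>0$.*

*Assumption 2. $c_1T^{\underline b}\le B\le c_2T^b$ for large $T$, where $c_1,c_2>0$ and $0<\underline b\le b<1$.*

*Assumption 3. $X$ and $Y$ are independent, centered and square integrable, $\min_\lambda f_{ii}(\lambda)>0$ for $i=1,2$, and $\Theta_m=O(m^{-\alpha})$ for some $\alpha>0$.*

Let $\mathcal G$ have distribution function $\exp(-e^{-x})$. Define
$$\tau_i(x)=\mathbb EZ_{i0}^2\mathbf 1\{|Z_{i0}|>x\},\qquad \eta_i(x)=\inf_{k\ge1}\big\{k\tau_i(x)+(\Theta^{[i]}_k)^2\big\}.$$
Under Assumption 3, $\eta_i(x)\to0$ as $x\to\infty$.

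**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) If $\eta_1(x)+\eta_2(x)=o(1/\log x)$, then $M_T\Rightarrow\mathcal G$.*

*(ii) If $\eta_1(x)\eta_2(x)=o(1/\log x)$, then $\hat M_T\Rightarrow\mathcal G$.*

Remark. If $\mathbb E|Y_0|^p<\infty$ for some $p>2$, then $\eta_2$ decays polynomially. Part (ii) then requires no moment of $X$ beyond the second.

Remark. Theorem 2 of Wu and Zaffaroni (2015) uses the centering $2\log B-\log(\pi\log B)$ also for $i\ne j$. Theorem 1 shows that for independent components it must be $\log B$, with limit $\mathcal G$. The reason is that $\hat f_{12}$ is asymptotically circular complex normal.

We first fix notation. Put $L=\log B$ and $g_i=2\pi f_{ii}$. A subscript $l$ denotes evaluation at $\lambda_l$, and $\operatorname{ave}$ is the average over $l$. A number is *small* if it is $O(T^{-c})$ for some $c>0$. We write $a\approx a'$ if $\mathbb E\max_l|a_l-a'_l|$ is small.

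The Orlicz norm $\|z\|_*=\inf\{a>0:\operatorname{ave}e^{|z_l|/a}\le2\}$ satisfies
$$\operatorname{ave}|z_l|\le\|z\|_*,\qquad \max_l|z_l|\le CL\|z\|_*,\qquad \operatorname{ave}e^{|z_l|}\le2^{\|z\|_*}\ \text{ if }\|z\|_*\le1. \tag{1}$$
The last inequality is Jensen's, and it is reversed when $\|z\|_*\ge1$.

Let $m=\lfloor T^\varepsilon\rfloor$ and $N=m^3$. We take $\varepsilon>0$ so close to zero that each of the finitely many bounds of the form $m^CB^{-c}$ or $m^C(B/T)^c$ below is small. Place in $[1,T]$ as many blocks $H_j$ of length $N$ as fit, separated by gaps of length $4m$. For real sequences $U,V$, define
$$q(U,V)(\lambda)=\frac1T\sum_{t,s=1}^TK\Big(\frac{t-s}B\Big)e^{\imath(t-s)\lambda}U_tV_s,\qquad Q(U,V)=\sqrt{\frac T{\kappa B}}\,q(U,V),$$
$$P(U)(\lambda)=\frac1T\sum_j\Big|\sum_{t\in H_j}U_te^{\imath t\lambda}\Big|^2,\qquad G(\lambda)=\frac1{\sqrt{\kappa B}}\sum_{-B<u\le B}K(u/B)\,\mathcal N_ue^{\imath u\lambda}.$$
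The $\mathcal N_u$ are iid $N(0,1)$ and independent of everything else.

The following reduction, proved in the Appendix, is used for both the limit theorem and the counterexamples. In it, $p_i$ and $h^0$ are the auto-spectra and the cross-spectrum of the large observations.

**Proposition 1.** *Let Assumptions 1–3 hold. There are nonrandom functions $g_1',g_2'\ge0$, independent random functions $p_1,p_2\ge0$, and a random function $h^0$ with the following properties, where $\bar\eta_i=\eta_i(m)+T^{-c}$.*

*(a) $2\pi\hat f_{ii}\approx g_i'+p_i$ and $g_i\approx g_i'+\mathbb Ep_i$.*

*(b) $\max_l\mathbb Ep_{il}\le C\bar\eta_i$, $\ \|p_i\|_*=O_P(\bar\eta_i)$ and $\mathbb E\|h^0\|_*\le C\sqrt{\bar\eta_1\bar\eta_2}$.*

*(c) Let $(\mathcal M_T,d)$ be either $(M_T,\ g_1g_2)$ or $(\hat M_T,\ (g_1'+p_1)(g_2'+p_2))$. Put*
$$v=g_1'g_2'+p_1g_2'+g_1'p_2,\qquad \sigma=\sqrt{v/d},\qquad h=h^0/\sqrt d,$$
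$$M_T^*=\max_l|\sigma_lG_l+h_l|^2-L .$$
*Then, for every real $x$ and every $y>0$,*
$$\mathbb P(M_T^*\le x-y)-o(1)\le\mathbb P(\mathcal M_T\le x)\le\mathbb P(M^*_T\le x+y)+o(1).$$

By (a) and (b), $g_{il}'$ is bounded above and away from zero for large $T$.

*Proof of Theorem 1.* Note that $\log m\asymp L$. In case (i),
$$|\sigma^2-1|\le C(p_1+p_2+\bar\eta_1+\bar\eta_2).$$
In case (ii), $0\le1-\sigma^2\le Cp_1p_2$ and $\mathbb Ep_{1l}p_{2l}\le C\bar\eta_1\bar\eta_2$. In both cases, therefore,
$$\|h\|_*=o_P(L^{-1/2}),\qquad \|(\sigma-1)_+\|_*+\operatorname{ave}(1-\sigma_l)_+=o_P(1/L). \tag{2}$$
By (1), $\max\sigma_l=O_P(1)$ and $\max|h_l|=o_P(\sqrt L)$. Lemma 5 then allows us to restrict $l$ to the set $\mathcal L_0$ defined there. It also allows us to replace $G_l$ by variables $G_l^\circ$ with $\mathbb P(|G^\circ_l|>y)=e^{-y^2}$.

Let $y^2=L+x$, and put
$$A_l=\{|G_l^\circ|>y\},\qquad A_l'=\{|\sigma_lG_l^\circ+h_l|>y\},$$
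$$e_l=|h_l|+y(\sigma_l-1)_+,\qquad e_l'=2|h_l|+2y(1-\sigma_l)_+ .$$
The event $A_l'$ implies $|G_l^\circ|>y-e_l$. If $\sigma_l\ge1/2$, it is implied by $|G_l^\circ|>y+e_l'$. If $\sigma_l<1/2$, then $e_l'\ge y$. Hence, for large $T$,
$$\mathbb P(A_l\triangle A_l'\mid\sigma,h)\le e^{-y^2}\big(e^{2ye_l}-1+3ye_l'\big).$$
Since $e^{-y^2}=e^{-x}/B$, the sum over $l$ is $o_P(1)$ by (1) and (2). By Lemma 5, $\mathbb P(\bigcup_lA_l)\to1-\exp(-e^{-x})$. Proposition 1(c) completes the proof. QED

## 3 Divergent case

Let $\Lambda(x)=\log(16+x)$, and let $(\mathcal M_T,\beta)$ be either $(M_T,1)$ or $(\hat M_T,1/2)$.

**Theorem 2.** *Fix $K$ and $B_T$ satisfying Assumptions 1 and 2, a number $\gamma\ge0$, and one of the following settings.*

*(a) $\Theta_m=0$ for some $m$; $\ \psi=\Lambda^\gamma$; $\ \gamma^*=\beta$.*

*(b) $\Theta_m=O(\rho^m)$ for a given $\rho\in(0,1)$; $\ \psi=\Lambda^\beta(\log\Lambda)^\gamma$; $\ \gamma^*=1$.*

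*(c) $\Theta_m=O(m^{-\alpha})$ for a given $\alpha>0$; $\ \psi=\Lambda^\gamma$; $\ \gamma^*=\beta(1+1/(2\alpha))$.*

*Call $(X,Y)$ admissible if it satisfies Assumption 3, the stated dependence condition, and $\mathbb EZ_{i0}^2\psi(|Z_{i0}|)<\infty$ for $i=1,2$.*

*If $\gamma\ge\gamma^*$, then $\mathcal M_T\Rightarrow\mathcal G$ for every admissible pair.*

*If $\gamma<\gamma^*$, there are an admissible pair of identically distributed white noises and a sequence $T_n\to\infty$ such that, in probability, $\mathcal M_{T_n}\to+\infty$ in settings (b) and (c), and $\mathcal M_{T_n}\to-\infty$ in setting (a). In setting (a), each process is iid.*

**Theorem 3.** *Under Assumptions 1 and 2, there are iid sequences $X,Y$ satisfying Assumption 3, with $\eta_i(x)=O((\log x)^{-\beta})$, such that $\mathcal M_{T_n}\Rightarrow\mathcal G-2\beta$ along a subsequence. Hence $o$ cannot be replaced by $O$ in either part of Theorem 1.*

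Remark. Theorem 1 confirms the halving of the moment order suggested by Wu and Zaffaroni, with the corrected centering, whenever $p/2>2$. Theorem 2(b) refutes it at $p/2=2$, even if $\mathbb EZ_{i0}^2\log^+|Z_{i0}|<\infty$.

*Proof of Theorems 2 and 3.* Suppose first that $\gamma\ge\gamma^*$. The moment condition gives $\tau_i=o(1/\psi)$. In the definition of $\eta_i$, take $k$ constant in (a), $k=\lceil C\log\Lambda\rceil$ in (b), and $k=\lceil\tau_i^{-1/(1+2\alpha)}\rceil$ in (c). (If $\tau_i=0$, then $\eta_i=0$.) Each choice gives $\eta_i=o(\Lambda^{-\beta})$, so Theorem 1 applies. It remains to construct the examples.

*Step 1: bursts.* For each large $T$ we choose parameters $k,r,\zeta,\nu$, and define $a>0$ by $\nu a^2k^2=\zeta$. Let $\iota_t$ be iid and symmetric on $\{0,\pm1\}$, with $\mathbb P(\iota_t\ne0)=\nu$. Independently, let $\omega_t$ be iid and uniform on $[1,1+r/k]$. Set
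$$W_t=a\sum_{u=0}^{k-1}\iota_{t-u}\cos(u\,\omega_{t-u}).$$
We say that a burst of frequency $\omega_t$ starts at $t$ when $\iota_t\neq0$. The parameters are chosen as follows.

- In (b) and (c), $r=(\log k)^5$ and $\zeta=rL^{-\beta}$. We take $\nu=\sqrt r/T$ if $\beta=1$, and $\nu=r^{3/4}(TB)^{-1/2}$ if $\beta=1/2$.
- In (b), $k$ is the largest integer with $\rho^{-k}\le L^{1/8}$, and $w(u)=\rho^{-u}$.
- In (c), $k=\lfloor L^\vartheta\rfloor$ with $(\gamma-\beta)_+<\vartheta<\beta/(2\alpha)$, and $w(u)=(1+u)^\alpha$.
- In (a), $k=r=1$, $w\equiv1$ and $\zeta=u_TL^{-\beta}$, with $u_T=\log L$. We take $\nu=T^{-2}$ if $\beta=1$, and $\nu=(TB)^{-1/2}/L$ if $\beta=1/2$.
- For Theorem 3 we use (a) with $u_T=1$ and $\psi\equiv1$.

In every case, as $T\to\infty$,
$$\sqrt\zeta\,w(k)\to0,\qquad \zeta\psi(T)/k\to0. \tag{3}$$
Moreover $|W_t|\le\sqrt{\zeta/\nu}\le T$ and $\mathbb EW_t^2\le\zeta/k$. The dependence measures and autocovariances of $W$ vanish from lag $k$ on. They satisfy
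$$\sum_{u\ge0}w(u)\delta_u\le\sqrt{2\zeta}\,w(k),\qquad \sum_{u\in\mathbb Z}w(|u|)\,|\mathbb EW_0W_u|\le2\zeta w(k). \tag{4}$$

Let $\Psi_\omega(\lambda)=\sum_{u=0}^{k-1}\cos(u\omega)e^{\imath u\lambda}$. Orthogonality of the cosines gives $\int_0^\pi|\Psi_\omega(\lambda)|^2d\omega\le\pi k$. Thus $2\pi$ times the spectral density of $W$ satisfies
$$g^W(\lambda)=\nu a^2\,\mathbb E|\Psi_{\omega_0}(\lambda)|^2\le\pi\zeta/r. \tag{5}$$
For large $k$ and $\omega\in[1,2]$, we also have
$$|\Psi_\omega(\lambda)|\ge k/5\qquad\text{if }|\lambda-\omega|\le1/k. \tag{6}$$
Indeed, $\sum_{u<k} e^{\imath u(\lambda-\omega)}$ has real part at least $k\cos1$, while $\sum_{u<k} e^{\imath u(\lambda+\omega)}$ is bounded.

*Step 2: the processes.* The function $\Phi(x)=\int_0^xy\psi(y)dy$ is convex, and it lies between $(x/2)^2\psi(x/2)$ and $x^2\psi(x)$. Let $W_n$ be independent burst processes built for sample sizes $T_n$. By (3) we can choose the $T_n$ successively so that, with $T_0=1$,
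$$\sum_{1\le j<n}T_j\le\log B_{T_n},\qquad \sqrt{\zeta_n}\,w(k_n)\le\frac{2^{-n-3}}{T_{n-1}},\qquad \mathbb E\Phi(2^{n+2}|W_{n,0}|)\le1. \tag{7}$$

Consider the Banach algebra of Fourier series whose coefficients are summable with weight $w(|u|)$. By (4) and (7), $\sum_ng^{W_n}$ has norm less than $1/2$ there. Hence $\log(1-\sum_ng^{W_n})$ belongs to the algebra. Take its terms of positive frequency, add half its constant term, and exponentiate. This gives a causal filter with $w$-summable coefficients and squared gain $1-\sum_ng^{W_n}$. Let $\Xi$ be this filter applied to an independent standard Gaussian white noise. Put
$$X=\Xi+\sum_nW_n,$$
and let $Y$ be an independent copy.

Then $g_1=g_2\equiv1$ and $\sum_uw(u)\delta^{[i]}_u<\infty$. In (a) the processes are iid. Convexity and (7) give $\mathbb E\Phi(2|X_0|)<\infty$. So the pair is admissible.

From now on $T=T_n$, and $W,W'$ are the $n$th burst components of $X,Y$. By Lemma 6 and Proposition 1(a),
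$$p_1\approx P(W),\qquad p_2\approx P(W'),\qquad h^0\approx Q(W,W'),\qquad g_i'\approx1-\mathbb EP(W). \tag{8}$$
By (5), $\mathbb EP(W)\le\pi\zeta/r$.

When $\beta=1/2$, we also have $P(W)\approx\mathbb EP(W)$. To see this, expand $P(W)$ over the $N^2$ pairs of positions in a block. Since $\mathbb EW_t^4\le1/\nu$, each coefficient has standard deviation at most $(\nu T)^{-1/2}\le L^{1/2}(B/T)^{1/4}$. Consequently,
$$g_i'+p_i\approx1,\qquad p_i\approx\mathbb EP(W)\qquad\text{when }\beta=1/2. \tag{9}$$

*Step 3: settings (b) and (c), with $\beta=1/2$.* By (9), with probability tending to one, $1-C/L\le\sigma_l^2\le1$ for all $l$. We show that $|h_l|$ is large at many frequencies. Put
$$y_0=a^2k^2/\sqrt{TB}=r^{1/4}L^{-1/2}.$$
Two bursts, one from each series, contribute at most $Cy_0$ to $|Q_l(W,W')|$. The expected number of contributing pairs is $O(\nu^2TB)=O(r^{3/2})$. Hence, with probability tending to one,
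$$\max_l|Q_l(W,W')|\le r^2y_0. \tag{10}$$

Choose $c_0\in(0,1/4)$ such that $|K-1|\le1/50$ on $[-3c_0,3c_0]$. Cut $[1,T]$ into stretches of length $4B$. Call a stretch *good* if:

- exactly one burst of $W$ and one of $W'$ start in it;
- both start within $c_0B$ of its midpoint;
- their frequencies $\omega,\omega'$ differ by at most $1/(2k)$.

Since $\nu B\to0$, each stretch is good with probability of order $(\nu B)^2/r$, independently of the others. The expected number of good stretches is of order $\sqrt r$, so their number tends to infinity in probability.

The $W$-burst of a good stretch interacts only with its partner. Its contribution to $Q(W,W')$ is its sign times a vector $z$. By (6), whenever $|\lambda_l-\omega|\le1/(2k)$,
$$|z_l|\ge\frac{a^2}{\sqrt{\kappa TB}}\Big(|\Psi_\omega(\lambda_l)\Psi_{\omega'}(\lambda_l)|-\frac{k^2}{50}\Big)\ge cy_0 .$$
There are at least $n_0=\lfloor B/(4k)\rfloor$ such indices, and all lie in the set $\mathcal L_0$ of Lemma 5. Define a norm on $\mathbb C^{\mathcal L_0}$ as the mean of the $n_0$ largest moduli. Every good stretch then contributes a vector of norm at least $cy_0$.

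We use the Littlewood–Offord theorem of Kleitman (1970): if $j$ vectors in a normed space have norm at least $y$, their sum with independent random signs lies in a given open ball of radius $y$ with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}$.

Condition on everything except the signs of the good $W$-bursts. The theorem shows that $Q(W,W')$ has norm at least $cy_0$ with probability tending to one. By (10), at least $cn_0/(2r^2)\ge B/k^2$ indices then satisfy $|Q_l(W,W')|\ge cy_0/2$. By (8) and (9), $|h_l|\ge cy_0/4$ at these indices, with probability tending to one.

Apply Lemma 5(ii) conditionally on the data. With probability tending to one, one of these indices has $|G_l|^2\ge L-3\log k$, with $\arg G_l$ within $\pi/3$ of $\arg h_l$. For this index,
$$|\sigma_lG_l+h_l|^2\ge\sigma_l^2|G_l|^2+\sigma_l|G_l||h_l|\ge L-3\log k-C+c'(\log k)^{5/4}.$$
Thus $M_T^*\to+\infty$ in probability, and Proposition 1(c) gives the same for $\hat M_T$.

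*Step 4: settings (b) and (c), with $\beta=1$.* Count the blocks that meet exactly one burst of $W$ and contain it entirely. This count is binomial with mean asymptotic to $\nu T=\sqrt r$. So such a block exists with probability tending to one.

By (6), there are then at least $B/k^2$ indices in $\mathcal L_0$ with
$$P_l(W)\ge\frac{a^2k^2}{25T}=\frac{\sqrt r}{25L}.$$
Also $g_{il}'\ge1-4/L$ by (8). With probability tending to one, these indices therefore satisfy
$$\sigma_l^2\ge g_{2l}'(g_{1l}'+p_{1l})\ge1+c\sqrt r/L .$$
Choosing an index by Lemma 5(ii), as in Step 3, gives
$$|\sigma_lG_l+h_l|^2\ge(1+c\sqrt r/L)(L-3\log k).$$
Since $\sqrt r=(\log k)^{5/2}$, we get $M_T\to+\infty$ in probability.

*Step 5: setting (a) and Theorem 3.* Here $\mathbb EP(W)\approx\zeta$.

If $\beta=1$, both $W$ and $W'$ vanish on $[1,T]$ with probability tending to one. By (8), $\sigma_l^2=(1-\zeta)^2+O_P(T^{-c})$, uniformly in $l$.

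If $\beta=1/2$, the expected number of interacting pairs is $O(L^{-2})$. By (9), $\sigma_l^2=1-\zeta^2+O_P(T^{-c})$, uniformly in $l$.

In both cases $\max|h_l|=O_P(T^{-c})$. By Lemma 5(i),
$$M_T^*=\big(\max_l|G_l|^2-L\big)-(2\beta+o(1))\,u_T^{1/\beta}+o_P(1),$$
and the first term converges in law to $\mathcal G$. This gives both asserted limits.

It remains to bound $\eta_i\le\tau_i$ in Theorem 3. For large $x$, let $n$ be the first index with $T_n>x/4$. By (7), $|\sum_{j<n}W_{j,0}|\le x/2$. Therefore
$$\tau_i(x)\le16\,\mathbb E\Xi_0^2\mathbf 1\{|\Xi_0|>x/4\}+16\sum_{j\ge n}\zeta_j=O((\log x)^{-\beta}).$$
QED

## 4 Appendix

Assumptions 1–3 are in force. We realize $X$ and $Y$ on independent innovation sequences.

**Lemma 1.** *Let $(D_t)$ and $(D'_s)$ be independent finite sequences of real square-integrable martingale differences. Let $|a_{ts}(l)|\le\bar a_{ts}$ and $|a_s(l)|\le\bar a_s$ be nonrandom, where $l$ ranges over a set of $n\ge2$ indices on which $\|\cdot\|_*$ is defined. Then*
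$$\mathbb E\Big\|\sum_{t,s}a_{ts}D_tD'_s\Big\|_*\le C\Big(\sum_{t,s}\bar a_{ts}^2\,\mathbb ED_t^2\,\mathbb ED_s'^2\Big)^{1/2}, \tag{11}$$
$$\mathbb E\Big\|\sum_t\Big|\sum_sa_{ts}D_s'\Big|^2\Big\|_*^{1/2}\le C\Big(\sum_{t,s}\bar a_{ts}^2\,\mathbb ED_s'^2\Big)^{1/2}, \tag{12}$$
$$\mathbb E\max_l\Big|\sum_sa_s(l)D_s'\Big|^2\le C\log n\sum_s\bar a_s^2\,\mathbb ED_s'^2. \tag{13}$$

*Proof.* We may take real coefficients. Let $w_t=D_t^2+\mathbb E(D_t^2\mid\text{past})$, and define $w_s'$ likewise. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives, as in Bercu and Touati (2008),
$$\mathbb E\exp\Big(\sum_t c_tD_t-\tfrac12\sum_t c_t^2w_t\Big)\le1 \tag{14}$$
for all constants $c_t$.

Put $V=\sum\bar a_{ts}^2w_tw_s'$ and rescale so that $\mathbb EV\le1$. Fix $l$ and $y>0$, and set
$$\theta=(8y)^{-1/2},\qquad S=\sum_{t,s}a_{ts}D_tD'_s,\qquad A=\sum_tw_t\Big(\sum_sa_{ts}D_s'\Big)^2 .$$
Let $b_s=\sum_t\sqrt{w_t}\,\mathcal N_ta_{ts}$, with independent standard normals $\mathcal N_t$. By Cauchy–Schwarz and (14) for $D'$,
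$$\mathbb E[e^{\theta^2A/2};V\le y]=\mathbb E[e^{\theta\sum b_sD_s'};V\le y]\le\big(\mathbb E[e^{2\theta^2\sum b_s^2w_s'};V\le y]\big)^{1/2}\le2 .$$
For the last step, $\sum b_s^2w_s'$ is conditionally a nonnegative Gaussian quadratic form with mean at most $V$. Its exponential moment is therefore at most $(1-4\theta^2y)^{-1/2}$ on $\{V\le y\}$.

Cauchy–Schwarz and (14) for $D$ now give $\mathbb E[e^{\theta|S|/2};V\le y]\le4$. Average over $l$ and use the reversed inequality in (1). For $\theta z\ge2$ this yields
$$\mathbb P(\|S\|_*>z)\le1/y+4\cdot2^{-\theta z/2}.$$
Taking $y=z^{3/2}$ and integrating proves (11). The bound on $A$, with $w_t=1$, proves (12) in the same way.

Finally, (13) is Nemirovski's inequality. It follows by iterating the 2-smoothness inequality in $\ell^{2+\log n}$; see Dümbgen et al. (2010). QED

For a random sequence $U=(U_t)_{t\le T}$, define
$$[U]=\inf\sum_k\max_J\Big(\frac1B\sum_{t\in J}\mathbb ED_{k,t}^2\Big)^{1/2}.$$
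Here $J$ runs over intervals of length $B$. The infimum is over representations $U=\sum_k\mathbb E(D_k\mid\mathcal A_k)$, where each $\mathcal A_k$ is a $\sigma$-field and each $D_k$ is a martingale difference sequence in forward or reversed time. Clearly $[\cdot]$ is subadditive.

A *block sequence* is one that vanishes off the blocks and has independent centered blocks. Splitting it according to position within the block shows that
$$[U]\le C\sqrt N\max_t\|U_t\|_2 . \tag{15}$$
We write $t\sim t'$ if $t$ and $t'$ lie in the same block. We also put
$$c_s(\lambda)=\frac1{\sqrt{\kappa TB}}\sum_{t=1}^TK\Big(\frac{t-s}B\Big)e^{\imath(t-s)\lambda}U_t,\qquad c_s^*=\max_l|c_s(\lambda_l)|.$$

**Lemma 2.** *(i) If $U,V$ are independent, then $\mathbb E\|Q(U,V)\|_*\le C[U][V]$.*

*(ii) $\mathbb E\|P(U)\|_*^{1/2}\le C[U]$, $\ \mathbb EP_l(U)\le C[U]^2$ and $\mathbb E\max_lP_l(U)\le CL[U]^2$.*

*(iii) For any joint law of $U,V$, $\ \mathbb E\max_l|q_l(U,V)|\le CL^2[U][V]$.*

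*(iv) $\mathbb E(c_s^*)^2\le CL[U]^2/T$ and $\mathbb E\max_s(c_s^*)^2\le CL^3[U]^2/B$.*

*(v) Let $U$ be a block sequence with $\mathbb EU_t^2\le C$. Consider at most $T^3$ nonrandom arrays with $|A_{tt'}|\le CmT^{-1}\mathbf 1\{|t-t'|\le3B\}$. The expected maximum of $|\sum_{t\not\sim t'}A_{tt'}U_tU_{t'}|$ over these arrays is small.*

*Proof.* By the inequalities of Minkowski and Jensen, it suffices to prove (i), (ii) and the first part of (iv) for martingale difference sequences. In (i) the two representations may be taken independent, since the left side depends only on the laws of $U$ and $V$. These bounds then follow from Lemma 1 and orthogonality.

A trigonometric polynomial of degree $T$ is bounded by twice its maximum on a grid of $CT$ points. So (13) also gives
$$\mathbb E\sup_\omega\Big|\sum_tU_te^{\imath t\omega}\Big|^2\le CLT[U]^2 .$$
Bounded variation gives $|\sum_uK(u/B)e^{\imath u\omega}|\le C\min(B,1/|\omega|)$ on $[-\pi,\pi]$, a function with integral $O(L)$. Fourier inversion now proves (iii) and the rest of (iv).

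For (v), assign the blocks to two groups by fair coin tosses. The sum equals four times the average, over assignments, of its part with $t$ in the first group and $t'$ in the second. The two groups are independent. By (11) and (15), the expected maximum is at most $CLmN\sqrt{B/T}$. QED

We now separate the large observations. Let $\tilde X_t=\mathbb E(X_t\mid\epsilon_{t-m},\ldots,\epsilon_t)$ and $\mathbf x_j=(\tilde X_t)_{t\in H_j}$. Let $I_j$ be the indicator that $|\tilde X_t|>N^2$ for some $t$ within distance $m$ of $H_j$. The pairs $(I_j,\mathbf x_j)$ are iid, and $\mathbb EI_j\le CN^{-3}$.

Put $\mathbf x_j^\circ=\mathbf x_j$ if $I_j=0$. If $I_j=1$, draw $\mathbf x_j^\circ$ afresh from the law of $\mathbf x_j$ given $I_j=0$. Define block sequences
$$X'\ \text{ with blocks }\ \mathbf x_j^\circ-\mathbb E\mathbf x_j^\circ,\qquad X''\ \text{ with blocks }\ I_j\mathbf x_j-\mathbb EI_j\mathbf x_j .$$
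Define $Y',Y''$ likewise. Let $\mathcal H$ be generated by the variables $(I_j,I_j\mathbf x_j)$ and their analogues for $Y$. Then $X'$, $Y'$ and $\mathcal H$ are independent, and $|X_t'|,|Y'_t|\le2N^2$.

**Lemma 3.** *The number $[X-X'-X'']$ is small, $[X'']^2\le C\bar\eta_1$, and $[X]+[X']\le C$. There is an autocovariance function $\Gamma_1$, bounded by $C$ and vanishing beyond lag $3m$, such that*
$$\sum_{s,s'=1}^T|\mathbb EX'_sX'_{s'}-\Gamma_1(s-s')|\le CT/m. \tag{16}$$
*The same holds for $Y$, with $\bar\eta_2$ and a function $\Gamma_2$.*

*Proof.* Let $\mathcal P_j=\mathbb E(\cdot\mid\epsilon_u,u\ge j)-\mathbb E(\cdot\mid\epsilon_u,u>j)$. For fixed $k$, the sequence $(\mathcal P_{t-k}X_t)_t$ consists of reversed martingale differences with $L^2$ norm at most $\delta_k^{[1]}$. Summing over all $k$ gives $X_t$, and summing over $k\le m$ gives $\tilde X_t$. With $\chi$ the indicator of the union of the blocks, it follows that
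$$[X]\le\Theta_0,\qquad [X-\chi\tilde X]\le\Theta_{m+1}+C\Theta_0\sqrt{m/N}.$$
The blocks of $X'+X''-\chi\tilde X$ are the centered vectors $I_j\mathbf x_j^\circ$. Their coordinates have $L^2$ norm $O(N^{-3/2})$, so (15) proves the first claim.

Let $\phi(z)=\operatorname{sign}(z)(|z|-m)_+$ and $U_t=\phi(\tilde X_t)-\mathbb E\phi(\tilde X_t)$. Since $\phi$ is 1-Lipschitz and $\phi^2$ is convex,
$$\|\mathcal P_0U_k\|_2\le\delta_k^{[1]},\qquad \sum_k\|\mathcal P_0U_k\|_2^2\le\tau_1(m).$$
Apply Cauchy–Schwarz to an initial segment of the series $\sum_k\|\mathcal P_0U_k\|_2$ and optimize its length. This gives
$$[\mathbb E(\chi U\mid\mathcal H)]\le\sum_k\|\mathcal P_0U_k\|_2\le\sqrt{2\eta_1(m)}.$$
The blocks of $\mathbb E(\chi U\mid\mathcal H)-X''$ are the centered versions of
$$I_j\{\phi(\mathbf x_j)-\mathbf x_j-\mathbb E(\phi(\mathbf x_j)\mid I_j=0)\}.$$
Their coordinates are bounded by $CmI_j$ before centering. By (15), this difference has size $O(m/N)$. The bound on $[X'']$ follows, and the bound on $[X']$ follows by subadditivity.

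Finally, let $\Gamma_1$ be the autocovariance function of the stationary $3m$-dependent sequence
$$S_t=\tilde X_t\,\mathbf 1\Big\{\max_{|u-t|\le m}|\tilde X_u|\le N^2\Big\}.$$
For $t\in H_j$, we have $S_t-(1-I_j)\tilde X_t=I_jS_t$. This vanishes unless $|\tilde X_u|>N^2$ for some $u$ within distance $m$ of $H_j$ with $|u-t|>m$. That event is independent of $\tilde X_t$ and has probability $O(N^{-3})$. Hence $\|X_t'-S_t+\mathbb ES_t\|_2\le CN^{-3/2}$ on the blocks.

A row of the sum in (16) therefore contributes $O(N^{-1/2})$ if $s$ lies in a block more than $3m$ from its ends. Each of the other $O(Tm/N)$ rows contributes $O(m)$. QED

The objects of Proposition 1 are
$$g_i'(\lambda)=\sum_u\Gamma_i(u)e^{\imath u\lambda},\qquad p_1=P(X''),\qquad p_2=P(Y''),\qquad h^0=Q(X'',Y'').$$
Put $R(\omega)=(\kappa B)^{-1}\sum_{-B<u\le B}K^2(u/B)e^{\imath u\omega}$, so that $\mathbb EG(\lambda)\overline{G(\mu)}=R(\lambda-\mu)$. Bounded variation gives $|R(\omega)|\le C\min\{1,1/(B|\omega|)\}$ on $[-\pi,\pi]$.

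We compare laws through the test functions
$$F(z)=\varphi\Big(L^{-3}\log\sum_l\exp\big\{L^3b_l(|z_l+u_l|^2+L^{-4})^{1/2}\big\}\Big).$$
Here $0\le b_l\le C$, $u_l\in\mathbb C$, and $\varphi$ is a rescaled smooth step that falls from 1 to 0 on an interval of length $1/L$. The argument of $\varphi$ is within $CL^{-2}$ of $\max_lb_l|z_l+u_l|$. The absolute values of the real partial derivatives of $F$ of orders one to three sum to at most $L^C$, uniformly in all parameters.

**Lemma 4.** *Let $U$ be a block sequence with $\mathbb EU_t^2\le C$ and $[U]\le C$. Suppose that $U$ and the parameters of $F$ are measurable with respect to a $\sigma$-field $\mathcal A$, and that $\mathcal A$, $Y'$ and $G$ are independent. Then*
$$\mathbb EF(Q(U,Y'))-\mathbb EF\big(\sqrt{g_2'P(U)}\,G\big)\to0 .$$

*Proof.* Given $\mathcal A$, the vector $Q(U,Y')=\sum_sc_sY_s'$ is a sum of independent block terms. Replace the blocks of $Y'$, one at a time, by Gaussian vectors with the same covariance. By Taylor's formula and Lemma 2(iv), the total error is at most
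$$CL^CN^8\sum_s(c_s^*)^3=O_P(L^CN^8B^{-1/2})=o_P(1).$$

By Gaussian interpolation, it remains to show that the conditional covariances of the two vectors differ uniformly by a small amount in mean. Taking $\lambda,\mu\in\{\pm\lambda_l\}$ covers both real and imaginary parts. The covariance of the first vector is
$$\Sigma(\lambda,\mu)=\sum_{s,s'}c_s(\lambda)\overline{c_{s'}(\mu)}\,\mathbb EY_s'Y_{s'}' .$$
By (16) and Lemma 2(iv), replacing $\mathbb EY_s'Y_{s'}'$ by $\Gamma_2(s-s')$ costs $O(L/m)$. The result is $\sum_{t,t'}A_{tt'}U_tU_{t'}$, where
$$A_{tt'}=\frac1{\kappa TB}\sum_{s,s'=1}^TK\Big(\frac{t-s}B\Big)K\Big(\frac{t'-s'}B\Big)e^{\imath(t-s)\lambda-\imath(t'-s')\mu}\,\Gamma_2(s-s').$$

Lemma 2(v) removes the terms with $t\not\sim t'$. The terms with $t\sim t'$ and $t$ within $2B$ of an end of the sample contribute $O(mNB/T)$. For the others, use $\sum_u|K((u+j)/B)-K(u/B)|\le C|j|$ to obtain
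$$A_{tt'}=T^{-1}e^{\imath(t-t')\mu}g_2'(\mu)R(\lambda-\mu)+O\big(mN/(TB)\big).$$
Thus $\Sigma(\lambda,\mu)\approx v_0(\mu)R(\lambda-\mu)$, where $v_0=g_2'P(U)$.

The function $v_0$ is a nonnegative even trigonometric polynomial of degree at most $2N$, and $\mathbb E\sup v_0\le CN^2$. Bernstein's inequality for its derivative, together with the bound on $R$, gives
$$\big|v_0(\mu)-\sqrt{v_0(\lambda)v_0(\mu)}\big|\,|R(\lambda-\mu)|\le C\sqrt{N/B}\,\sup v_0 . \tag{17}$$
This completes the comparison. QED

*Proof of Proposition 1.* Part (b) follows from Lemmas 2 and 3.

For (a), let $U=X'+X''$. Lemmas 2(iii) and 3 give $2\pi\hat f_{11}\approx q(U,U)$. Lemma 2(v) and the condition on $K$ near zero give $q(U,U)\approx P(U)$.

Expand $P(U)-P(X'')-\mathbb EP(X')$ over the $N^2$ pairs of positions in a block. Each coefficient is $T^{-1}$ times a sum of independent centered variables of variance $O(N^4)$. Hence the expected supremum is $O(N^4T^{-1/2})$. By (16), $\mathbb EP(X')\approx g_1'$. Therefore
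$$2\pi\hat f_{11}\approx P(X'+X'')\approx g_1'+p_1. \tag{18}$$
Since $|\mathbb EX_0X_u|\le\sum_t\delta^{[1]}_t\delta^{[1]}_{t+|u|}$, we have $\sum_{|u|\ge j}|\mathbb EX_0X_u|=O(j^{-\alpha})$. Splitting the bias at lag $\sqrt B$ shows that $2\pi\mathbb E\hat f_{11}\approx g_1$. Taking expectations in (18) finishes (a).

For (c), Lemmas 2(i) and 3 give
$$Q(X,Y)\approx Q(X'+X'',Y')+Q(X',Y'')+h^0 .$$
Use test functions with the bounded $\mathcal H$-measurable weights $b_l=d_l^{-1/2}$. Let $G^{(1)},G^{(2)}$ be independent copies of $G$.

First apply Lemma 4 given $X'$ and $\mathcal H$, treating the last two terms as a shift. Together with (18), this replaces the first term by $\sqrt{g_2'(g_1'+p_1)}\,G^{(1)}$.

Next apply Lemma 4 given $\mathcal H$ and $G^{(1)}$, with the roles of the two series exchanged. We have $Q(X',Y'')=\overline{Q(Y'',X')}$, and $(\overline{G_l})$ has the law of $(G_l)$. So the second term is replaced by $\sqrt{g_1'p_2}\,G^{(2)}$.

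By (17), applied to each of the two variance functions and to their sum $v$, the sum of these two fields and $\sqrt v\,G$ have conditional covariances that differ by a small amount. One more Gaussian interpolation replaces the sum by $\sqrt v\,G$.

An error $O(1/L)$ in a modulus near $\sqrt L$ changes its square by $o(1)$. Finally, by (a), replacing $4\pi^2\hat f_{11}\hat f_{22}$ by $d$ in $\hat M_T$ causes a relative error $O_P(T^{-c})$. This proves (c). QED

**Lemma 5.** *Let $J=\lceil L^4\rceil$ and $\mathcal L_0=\{l:J<l<B-J\}$.*

*(i) There are standard circular complex normals $G_l^\circ$, $l\in\mathcal L_0$, depending only on the $\mathcal N_u$, such that*
$$\max_{l\in\mathcal L_0}|G_l-G_l^\circ|=O_P(L^{-3/2}),\qquad \max_{l\in\mathcal L_0}|G_l^\circ|^2-L\Rightarrow\mathcal G .$$
*Moreover, $\max_{l\notin\mathcal L_0}|G_l|^2=O_P(\log L)$.*

*(ii) Let $x_T\to\infty$. Uniformly over sets $\mathcal L\subset\mathcal L_0$ with $|\mathcal L|\ge\sqrt B$ and over angles $\theta_l$, with probability tending to one some $l\in\mathcal L$ has $|G_l|^2\ge\log|\mathcal L|-x_T$ and $\arg G_l$ within $\pi/3$ of $\theta_l$.*

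*Proof.* Let $\xi_l=(2B)^{-1/2}\sum_{-B<u\le B}\mathcal N_ue^{\imath u\lambda_l}$. These variables are orthonormal over a period of length $2B$, and they are iid standard circular normals for $0<l<B$. Discrete Fourier inversion gives
$$G_l=\sum_{-B<j\le B}\hat K_j\xi_{l-j},\qquad |\hat K_j|\le\frac C{1+|j|},\qquad \sum_j|\hat K_j|^2=1+O(1/B).$$
Define $G_l^\circ$ by keeping the terms with $|j|\le J$ and normalizing the variance. The error has variance $O(1/J)$. Gaussian maximal bounds give the two $O_P$ statements.

The sequence $G^\circ$ is $2J$-dependent, and its correlation at lag $j$ is $R(\lambda_j)+o(1)$. We have $|R(\lambda_j)|\le C/j$. For fixed $j\ge1$, $R(\lambda_j)$ converges to $\kappa^{-1}\int K^2(u)e^{\imath\pi ju}du$, which has modulus less than one. So for large $T$ all correlations at nonzero lags have modulus at most some $\varrho<1$. Hence, for $l\ne l'$,
$$\mathbb P(|G_l^\circ|^2>y,\ |G_{l'}^\circ|^2>y)\le(1+2y)e^{-2y/(1+\varrho)}.$$

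Let $A_l$ be the event that $|G_l^\circ|^2>\log|\mathcal L|+x$ and that $\arg G_l^\circ$ lies in a prescribed arc of length $2\pi\mu$. Then $\mathbb P(A_l)=\mu e^{-x}/|\mathcal L|$. The Poisson approximation of Arratia, Goldstein and Gordon (1989) bounds
$$\Big|\mathbb P\Big(\bigcap_{l\in\mathcal L}A_l^c\Big)-\exp(-\mu e^{-x})\Big|$$
by the sum of $\mathbb P(A_l)\mathbb P(A_{l'})$ over $|l-l'|\le2J$, plus the sum of $\mathbb P(A_l\cap A_{l'})$ over $0<|l-l'|\le2J$. Both sums tend to zero uniformly.

Taking $\mu=1$ proves (i). For (ii), take $\mu=1/4$ with arcs centered at $\theta_l$, let $x\to-\infty$, and replace $G^\circ$ by $G$. QED

**Lemma 6.** *For the processes of Section 3 and $T=T_n$,*
$$p_1\approx P(W),\qquad p_2\approx P(W'),\qquad h^0\approx Q(W,W').$$

*Proof.* Since $k\le m$, we can write $\tilde X=W+V_1+V_2$. Here $V_1$ comes from $\Xi$ and the earlier burst processes, and $V_2$ from the later ones. Both are independent of $W$. By (7), $\|V_{1t}\|_4\le CL$ and $\|V_{2t}\|_2\le C/T$.

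On $H_j$, the block sequence $X''-\chi W$ is the centered version of
$$I_j(V_1+V_2)-(1-I_j)W .$$
By Hölder's inequality, the first term has $L^2$ norm $O(LN^{-3/4})$. On $\{I_j=0\}$ we have $|W_t|\le N^2+|V_{1t}+V_{2t}|$, and $\mathbb P(W_t\ne0)\le k\nu\le T^{-1/2}$. So the second term has norm $O(N^2T^{-1/4})$.

By (15), $[X''-\chi W]$ is small. Also $[W-\chi W]=O(\sqrt{m/N})$, by (4) and the projections used in Lemma 3. The same bounds hold for $Y''$ and $W'$. The claims follow from Lemma 2(i) and (ii), since $\sqrt{P_l(\cdot)}$ is a seminorm. QED
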